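# THE REMOTE PAST OF A GENERAL LINEAR PROCESS: AN ENTROPY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

By the Szegő–Kolmogorov theorem, a Gaussian linear process has a trivial remote past if the logarithm of its spectral density is integrable, and is deterministic otherwise. We find the laws of the i.i.d. error terms for which this remains true for all two-sided filters, when arbitrary measurable functions of the past are admitted. Among centred laws with finite variance, they are exactly those with finite differential entropy.

Suppose instead that the entropy is $-\infty$, as it is for all laws with a singular part and for some with a density. Then every exponentially decreasing filter whose transfer function has no zero on the unit circle, and infinitely many inside it, yields a deterministic process. The coefficients $2^{-k^2}$ are an example. The same threshold governs invertibility: a causal, exponentially decreasing filter with non-zero leading coefficient, with a zero inside the unit circle and none on it, can be inverted from the present and past if and only if the entropy is $-\infty$. These last two results need only an error moment of some positive order.

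*AMS 2020 subject classification:* primary 60G10, 60G25; secondary 62M10, 94A17.

*Key words and phrases:* linear processes, tail σ-field, nonlinear prediction, invertibility, differential entropy.

## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

Chanda and Ruymgaart (1987) treated the empirical process of a two-sided linear process by truncation, because such a process need not be strongly mixing. The standard counterexample is an autoregression with Bernoulli errors (Rosenblatt (1980), Andrews (1984)). It fails drastically: read backwards in time it is deterministic, although its spectral density is positive and analytic. Sufficient conditions for strong mixing, based on a smooth error density, were given by Chanda (1974), Gorodetskii (1977), Withers (1981) and Pham and Tran (1985). For causal ARMA processes any density will do (Mokkadem (1988)).

Beneath these results lies a more basic question. Strong mixing implies that the remote past is trivial; see Bradley (2005). When does a general linear process have even this property? For causal filters it follows from the zero-one law. For Gaussian errors the Szegő–Kolmogorov theorem gives the answer; see Bingham (2012). For other errors that theorem describes only the linear span of the past.

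The closest earlier result known to us is due to Kanter (1979), who bounded the nonlinear prediction error from below by the linear one times the entropy power of the standardized errors. Extensions and examples are found in Shepp, Slepian and Wyner (1980) and Rosenblatt (2000, Chapter 5). Kanter's bound does not identify the remote past, and it is void when the entropy is $-\infty$.

We show that, for centred errors with finite variance, the Szegő–Kolmogorov alternative holds for all filters if and only if the errors have finite entropy (Theorem 3.3). The sufficiency is a fairly short combination of Kanter's inequality with an argument in the tradition of Pinsker (1964) and Rokhlin and Sinai (1961); see also Hamdan, Parry and Thouvenot (2008) for the entropy theory of processes with densities. The main point is the necessity. It rests on the fact that a geometrically decaying signal can be recovered *exactly* from one observation per time point in any i.i.d. noise of entropy $-\infty$ (Section 2). This goes beyond the singularity of two translates of a product measure, studied by Shepp (1965), since a continuum of signals must be separated at once. For an exponentially decreasing filter without zeros on the unit circle, each zero inside the circle leaves such a signal in the past, and its amplitude is a functional of the future. This yields our results on determinism and invertibility (Section 3). Examples, a complete classification for very rapidly decreasing filters, and the limits of the results are given in Section 4.

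We now specify the model. The *error terms* $Z,Z_j$ $(j\in\mathbb Z)$ are real, non-degenerate and i.i.d. The *filter* $(a_k)$ is real, with $0<\sum a_k^2<\infty$. The process and its *transfer function* are

$$X_i=\sum_{k\in\mathbb Z}a_kZ_{i-k},\qquad A(z)=\sum_{k\in\mathbb Z}a_kz^k.\tag{1.1}$$

We put

$$L(A)=\frac1{2\pi}\int_0^{2\pi}\log|A(e^{\mathrm it})|\,dt\in[-\infty,\infty).\tag{1.2}$$

The following assumption is in force throughout.

**ASSUMPTION 1.1.** *The series for $X_i$ converges in probability, and $E|Z|^\delta+E|X_0|^\delta<\infty$ for some $\delta>0$.*

It holds if $EZ=0$ and $EZ^2<\infty$. It also holds if $E|Z|^\delta<\infty$ and $\sum|a_k|^\delta<\infty$ for some $\delta\le1$. The next assumption is used only where stated.

**ASSUMPTION 1.2.** *The $a_k$ decrease exponentially as $|k|\to\infty$, and $A$ has no zero on the unit circle.*

Under Assumption 1.2 let $\varrho=\limsup_{k\to\infty}|a_{-k}|^{1/k}<1$. Then $A$ is analytic in $\varrho<|z|<1+\varepsilon$ for some $\varepsilon>0$. Its zeros in $\varrho<|z|<1$ are called its *interior zeros*. They do not accumulate at the unit circle.

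All σ-fields are completed. Let

$$\mathcal F_n=\sigma(X_i:i\le n),\qquad \mathcal T=\bigcap_n\mathcal F_n.\tag{1.3}$$

The process is *regular* if the *remote past* $\mathcal T$ is trivial. It is *deterministic* if $X_1$ is $\mathcal F_0$-measurable, in which case $\mathcal T$ contains every event defined by the process.

For a random vector $\xi$ with a moment of positive order, the differential entropy is

$$h(\xi)=-E\log c(\xi)-D(\xi\,\|\,c)\in[-\infty,\infty).\tag{1.4}$$

Here $c$ is a product of standard Cauchy densities and $D$ is the relative entropy of the law of $\xi$. Thus $h(\xi)=-\int f\log f$ if $\xi$ has a density $f$, and $h(\xi)=-\infty$ otherwise. We write $H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information. We use their standard properties, including the continuity of $I$ along increasing σ-fields (Pinsker (1964)).

## 2. EXACT RECOVERY OF A DECAYING SIGNAL

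Let $G$ be standard normal and independent of $Z$, and let $f_\sigma$ be the density of $Z+\sigma G$. Put

$$\psi_\sigma(x)=E(G\mid Z+\sigma G=x)=-\sigma\frac{f_\sigma'(x)}{f_\sigma(x)},\qquad J(\sigma)=E\,\psi_\sigma(Z+\sigma G)^2.\tag{2.1}$$

Thus $J(\sigma)/\sigma^2$ is the Fisher information of $f_\sigma$.

**LEMMA 2.1.** *For $0<\tau\le\sigma$ we have*

$$0<J(\sigma)\le1,\qquad J(\sigma)\le(\sigma/\tau)^2J(\tau).\tag{2.2}$$

*If $h(Z)=-\infty$, then $\int_0^1J(s)s^{-1}ds=\infty$.*

PROOF. The first relation follows from (2.1). The second says that Fisher information decreases under convolution. For errors with finite variance, de Bruijn's identity (Stam (1959), Barron (1986)) reads

$$h(Z+G)-h(Z+\sigma G)=\int_\sigma^1J(s)\frac{ds}s.\tag{2.3}$$

To extend it to our $Z$, apply it to $Z$ conditioned on $|Z|\le R$. The corresponding densities $f_{s,R}$ and their derivatives converge pointwise as $R\to\infty$. If $\gamma_s$ is the density of $sG$, then for large $R$

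$$f_{s,R}\le2f_s,\qquad \frac{f_{s,R}'(x)^2}{f_{s,R}(x)}\le2E\,\frac{\gamma_s'(x-Z)^2}{\gamma_s(x-Z)}.$$

The last bound has integral $2/s^2$. Moreover $f_s$ is bounded and $\int f_s|\log f_s|<\infty$. So dominated convergence gives (2.3).

Relative entropy is weakly lower semicontinuous. Hence (1.4) gives $\limsup_{\sigma\to0}h(Z+\sigma G)\le h(Z)$, and the last assertion follows from (2.3). Q.E.D.

The next lemma provides a statistic that responds to a shift of order $\sigma$. Its response and its variance are both governed by $J$, however small $J$ may be.

**LEMMA 2.2.** *For each $\sigma>0$ there is a Borel function $\phi_\sigma$ such that, for $|t|\le1$,*

$$E\,\phi_\sigma(Z+\sigma t)^2\le e\,J(\sigma),\tag{2.4}$$

$$\big|E\,\phi_\sigma(Z+\sigma t)-tJ(\sigma)\big|\le7t^2J(\sigma/\sqrt2).\tag{2.5}$$

PROOF. Let $\phi_\sigma(y)=E\psi_\sigma(y+\sigma G)$ where this expectation exists, and $\phi_\sigma(y)=0$ elsewhere. For almost every $y$ under the law of $Z$ we have $E\psi_\sigma(y+\sigma G)^2<\infty$. For such $y$ and all $t$,

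$$\phi_\sigma(y+\sigma t)=E\big[\psi_\sigma(y+\sigma G)e^{tG-t^2/2}\big].$$

By the Cauchy–Schwarz inequality the square of this is at most $e^{t^2}E\psi_\sigma(y+\sigma G)^2$. Integration over $y$ gives (2.4).

Put $\Psi=\psi_\sigma(Z+\sigma G)$ and

$$m(t)=E\phi_\sigma(Z+\sigma t)=E\big[\Psi e^{tG-t^2/2}\big].$$

Since $\Psi\in L^2$, the function $m$ is smooth. We have $m(0)=0$ and $m'(0)=E\Psi G=J(\sigma)$.

Let $\tau=\sigma/\sqrt2$ and write $\sigma G=\tau G_1+\tau G_2$, with independent standard normal $G_1,G_2$. Then

$$m\big((v+u)/\sqrt2\big)=E\big[\Psi\,e^{vG_1-v^2/2}\,e^{uG_2-u^2/2}\big].$$

Differentiating once in each variable and setting $v=0$, we get

$$\tfrac12m''(u/\sqrt2)=E\big[\Psi\,G_1\,(G_2-u)e^{uG_2-u^2/2}\big].$$

The factors other than $G_1$ are functions of $(Z+\tau G_1,G_2)$. We may therefore replace $G_1$ by $\psi_\tau(Z+\tau G_1)$, which is independent of $G_2$. Since $E(G_2-u)^2e^{2uG_2-u^2}=(1+u^2)e^{u^2}$, the Cauchy–Schwarz inequality yields

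$$|m''(u/\sqrt2)|\le2\big(J(\sigma)J(\tau)(1+u^2)e^{u^2}\big)^{1/2}.$$

For $u^2\le2$ this is at most $2e\sqrt6\,J(\tau)<14J(\tau)$, by (2.2). Taylor's formula gives (2.5). Q.E.D.

**THEOREM 2.1.** *Suppose that $h(Z)=-\infty$. Let $\sigma_j>0$ satisfy $\sigma_{j+1}/\sigma_j\to r\in(0,1)$. Let $w_j\in\mathbb R^d$ be a bounded sequence such that, for some $p\in\mathbb N$ and $c_0>0$,*

$$\sum_{j=n+1}^{n+p}\langle w_j,x\rangle^2\ge c_0|x|^2\qquad\text{for all }n\ge0,\ x\in\mathbb R^d.\tag{2.6}$$

*Let $\xi_1,\xi_2,\dots$ be independent copies of $Z$. Let the random vector $S$ and the random variables $\varepsilon_j$ be jointly independent of $(\xi_j)$, with $\varepsilon_j\to0$ a.s. Then $S$ is a.s. equal to a Borel function of the sequence*

$$Y_j=\xi_j+\sigma_j\big(\langle w_j,S\rangle+\varepsilon_j\big),\qquad j\ge1.\tag{2.7}$$

PROOF. We may assume that $|w_j|\le1$. After discarding finitely many terms, we may also assume that $0<r_1\le\sigma_{j+1}/\sigma_j\le r_2<1$ for all $j$. By Lemma 2.1,

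$$\Lambda_n=\int_{\sigma_n}^{\sigma_1}J(s)\frac{ds}s\uparrow\infty.$$

For $\kappa>0$ write $J_j=J(\kappa\sigma_j)$ and $M_n=\Lambda_n^{-1}\sum_{j\le n}J_jw_jw_j^{\mathsf T}$. We claim that there are constants $0<c_1\le C_1$, *not depending on $\kappa$*, such that for each $\kappa$ and all sufficiently large $n$

$$\sum_{j\le n}J_j\le C_1\Lambda_n,\qquad \langle M_nx,x\rangle\ge c_1|x|^2\quad(x\in\mathbb R^d).\tag{2.8}$$

Indeed, (2.2) gives $J(s)\ge r_1^2J_j$ for $\kappa\sigma_{j+1}\le s\le\kappa\sigma_j$. Hence

$$J_j\le\frac1{r_1^2\log(1/r_2)}\int_{\kappa\sigma_{j+1}}^{\kappa\sigma_j}J(s)\frac{ds}s.$$

Similarly, for $k\ge2$ and $kp<j\le(k+1)p$, it gives $J(s)\le r_1^{-4p}J_j$ for $\kappa\sigma_{kp}\le s\le\kappa\sigma_{(k-1)p}$. With (2.6) we obtain

$$\sum_{kp<j\le(k+1)p}J_j\langle w_j,x\rangle^2\ge\frac{c_0r_1^{4p}|x|^2}{p\log(1/r_1)}\int_{\kappa\sigma_{kp}}^{\kappa\sigma_{(k-1)p}}J(s)\frac{ds}s.$$

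Sum these inequalities over $j$ and over $k$, respectively. Because $J\le1$, each resulting integral equals $\Lambda_n+O(1)$ for fixed $\kappa$. This proves (2.8).

Fix $R\in\mathbb N$ and take $\kappa=\max(2R+1,\,28RC_1/c_1)$. For $y\in\mathbb Q^d$ with $|y|\le R$, define

$$T_n(y)=\frac\kappa{\Lambda_n}\sum_{j\le n}w_j\,\phi_{\kappa\sigma_j}\big(Y_j-\sigma_j\langle w_j,y\rangle\big).$$

Suppose first that $S$ and the $\varepsilon_j$ are non-random, with $|S|\le R$. Put $x=S-y$, so that $|x|\le2R$. The argument of $\phi_{\kappa\sigma_j}$ is $\xi_j+\kappa\sigma_jt_j$, where

$$t_j=(\langle w_j,x\rangle+\varepsilon_j)/\kappa.$$

We have $|t_j|\le1$ for large $j$. The finitely many other terms do not affect the limit behaviour of $T_n(y)$, and we omit them.

The summands are independent, and their second moments are at most $eJ_j$ by (2.4). The series $\sum_jJ_j/(J_1+\dots+J_j)^2$ converges, so $\sum_{j\ge2}J_j/\Lambda_j^2<\infty$ by (2.8). Kolmogorov's strong law gives $T_n(y)-ET_n(y)\to0$ a.s.

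Now use (2.5), and the first inequality of (2.8) for both $\kappa$ and $\kappa/\sqrt2$. Since $\varepsilon_j\to0$, we find that a.s.

$$\limsup_n|T_n(y)-M_nx|\le7C_1|x|^2/\kappa\le\tfrac12c_1|x|.$$

For large $n$ the eigenvalues of $M_n$ lie in $[c_1,C_1]$. Hence a.s., simultaneously for all our rational $y$,

$$\tfrac12c_1|S-y|\le\limsup_n|T_n(y)|\le2C_1|S-y|.\tag{2.9}$$

Enumerate these $y$, and let $y_k$ be the first one with $\limsup_n|T_n(y)|<1/k$. Put $\hat S_R=\lim_ky_k$, and put $\hat S_R=0$ if this is undefined. This is a Borel function of $(Y_j)$ whose definition involves neither $S$ nor $(\varepsilon_j)$. By (2.9) it equals $S$ a.s.

In the random case, Fubini's theorem gives $\hat S_R=S$ a.s. on $\{|S|\le R\}$. Thus $S=\lim_R\hat S_R$ a.s. Q.E.D.

## 3. THE REMOTE PAST AND INVERTIBILITY

We begin with errors of finite entropy.

**THEOREM 3.1.** *If $h(Z)>-\infty$ and $L(A)>-\infty$, then the process is regular.*

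PROOF. Let $h_n=h(X_1,\dots,X_n)$. We first derive the entropy form of Kanter's inequality under Assumption 1.1, namely

$$h_n\ge n\big(h(Z)+L(A)\big).\tag{3.1}$$

We use the following inequality of Zamir and Feder (1993). Let $\xi=(\xi_1,\dots,\xi_N)$ have independent components with finite variances and finite entropies, and let the matrix $T$ have orthonormal rows. Then

$$h(T\xi)\ge\sum_j|Te_j|^2h(\xi_j),\tag{3.2}$$

where the $e_j$ are the coordinate vectors. Their theorem bounds $h(T\xi)$ from below by its value for independent normal variables with the same entropies; (3.2) then follows from the concavity of the logarithm.

Partition the line into intervals of length $2R$, one of them centred at $0$. Let $\eta_j$ be the index of the interval containing $Z_j$. Assumption 1.1 implies that $H(\eta_0)$ is finite and tends to $0$ as $R\to\infty$. Write

$$(X_1,\dots,X_n)^{\mathsf T}=T_N(Z_{-N},\dots,Z_N)^{\mathsf T}+V_N,\qquad T_N=(a_{i-j}),$$

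where $V_N$ is independent of $Z_{-N},\dots,Z_N$. As $N\to\infty$, the matrix $T_NT_N^{\mathsf T}$ tends to the $n\times n$ Toeplitz matrix $\Gamma_n$ of $|A|^2$. Szegő's theorem gives $\det\Gamma_n\ge e^{2nL(A)}$.

Condition on $V_N$ and on $\eta_{-N},\dots,\eta_N$, and apply (3.2) to $(T_NT_N^{\mathsf T})^{-1/2}T_N$. The weights in (3.2) add up to $n$, so

$$h_n\ge\tfrac12\log\det(T_NT_N^{\mathsf T})+n\big(h(Z)-H(\eta_0)\big).$$

Letting $N\to\infty$ and $R\to\infty$ proves (3.1).

The $h_n$ are therefore finite. By stationarity their increments are non-increasing, with limit $\bar h=\lim h_n/n\ge h(Z)+L(A)$. Consequently

$$I(X_1,\dots,X_n;\mathcal F_0)=\lim_{m\to\infty}(h_n+h_m-h_{n+m})=h_n-n\bar h=o(n).\tag{3.3}$$

Let $\chi_0$ be the indicator of an event in $\mathcal T$, and let $\chi_i$ be its shifts. Since $\mathcal T$ is shift invariant, every $\chi_i$ is $\mathcal F_0$-measurable. Given $\varepsilon>0$, choose $k$ such that $H(\chi_0\mid X_{-k},\dots,X_k)<\varepsilon$. Then

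$$H(\chi_1,\dots,\chi_n)\le I(X_1,\dots,X_n;\mathcal F_0)+n\varepsilon+2k\log2.$$

By (3.3) it follows that $H(\chi_1,\dots,\chi_n)=o(n)$.

Finally, let $\beta_j=g(Z_j)$, where $g$ takes finitely many values. Disjoint blocks of the $\beta_j$ are independent. Hence, for fixed $m$ and $k\to\infty$,

$$k\,I(\beta_1,\dots,\beta_m;\chi_1,\dots,\chi_m)\le I(\beta_1,\dots,\beta_{km};\chi_1,\dots,\chi_{km})=o(k).$$

So the information on the left vanishes. By stationarity $\chi_0$ is independent of every finite block of the $\beta_j$, for every $g$. It is then independent of the sequence $(Z_j)$, and hence of itself. Q.E.D.

We turn to errors of entropy $-\infty$. By the Borel–Cantelli lemma, $|Z_j|$ and $|X_j|$ are a.s. at most $e^{o(|j|)}$. Exponentially decreasing filters may therefore be composed freely, and the generating function of the future,

$$W(z)=\sum_{i\ge1}X_iz^i,\tag{3.4}$$

is a.s. analytic in the unit disc.

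**LEMMA 3.1.** *Let Assumption 1.2 hold, with $a_k=0$ for $k>0$, and suppose that $h(Z)=-\infty$. If $\zeta$ is an interior zero of multiplicity $m(\zeta)$, then $W^{(l)}(\zeta)$ is $\mathcal F_0$-measurable for $0\le l<m(\zeta)$.*

PROOF. Let $\sum b_kz^k$ be the Laurent series of $1/A$ near the unit circle. Then $Z_j=\sum_ib_{j-i}X_i$. The variables

$$Y_j=\sum_{i\le0}b_{-j-i}X_i,\qquad j\ge1,$$

are $\mathcal F_0$-measurable. If $t<1$ exceeds $\varrho$ and the moduli of all interior zeros, then

$$Z_{-j}-Y_j=\sum_{i\ge1}b_{-j-i}X_i=\frac1{2\pi\mathrm i}\oint_{|z|=t}z^{j-1}\frac{W(z)}{A(z)}\,dz.$$

Choose $s>\varrho$ smaller than the modulus of the given zero, such that $A$ has no zero on $|z|=s$. Moving the contour to this circle gives

$$Y_j=Z_{-j}-\sum_{s<|\zeta|<1}\ \sum_{l<m(\zeta)}c_{\zeta,l}\,j^l\zeta^j+O(s^j),\tag{3.5}$$

where $\zeta$ now runs through finitely many interior zeros.

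The coefficient of $(z-\zeta)^l$ in $z^{j-1}$ is $\binom{j-1}l\zeta^{j-1-l}$. Hence the vector $(c_{\zeta,l})_l$ is in one-to-one linear correspondence with the principal part of $W/A$ at $\zeta$, and so with $(W^{(l)}(\zeta))_{l<m(\zeta)}$. It thus suffices to show that all $c_{\zeta,l}$ are $\mathcal F_0$-measurable. Note that $c_{\bar\zeta,l}=\overline{c_{\zeta,l}}$. Note also that, since $a_k=0$ for $k>0$, these coefficients and the remainder in (3.5) are functions of $(Z_i)_{i\ge1}$.

Arrange the pairs $(|\zeta|,l)$ in decreasing lexicographic order. Suppose that the coefficients belonging to all pairs before $(r,l)$ are $\mathcal F_0$-measurable. Removing their terms from (3.5) produces $\mathcal F_0$-measurable variables of the form

$$Z_{-j}-j^lr^j\Big(\sum_{|\zeta|=r,\ m(\zeta)>l}c_{\zeta,l}(\zeta/r)^j+\varepsilon_j\Big).$$

Here $\varepsilon_j\to0$ a.s., and the expression in parentheses is a function of $(Z_i)_{i\ge1}$.

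Let $d$ be the number of zeros in the last sum. In real coordinates the conjugate-symmetric vector $(c_{\zeta,l})_\zeta$ is a vector $S\in\mathbb R^d$, and the sum equals $\langle w_j,S\rangle$ with bounded $w_j$. Condition (2.6) holds with $p=d$, because the Vandermonde matrix of the distinct unimodular numbers $\zeta/r$ is invertible. Theorem 2.1, with $\sigma_j=j^lr^j$ and $\xi_j=Z_{-j}$, shows that $S$ is $\mathcal F_0$-measurable. Induction completes the proof. Q.E.D.

**THEOREM 3.2.** *Let Assumption 1.2 hold, and suppose that $A$ has infinitely many interior zeros. Then the process is regular if $h(Z)>-\infty$, and deterministic if $h(Z)=-\infty$.*

PROOF. The first assertion follows from Theorem 3.1. For the second we may assume that $A(1)>0$. Let $\nu$ be the winding number of $A$ about $0$ along the unit circle. Near the circle, $z^{-\nu}A(z)$ has an analytic logarithm with real Laurent coefficients. Splitting its series into negative and non-negative powers gives

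$$A(z)=z^\nu A_-(z)A_+(z).\tag{3.6}$$

The factor $A_+$ is analytic and zero-free on a neighbourhood of the closed unit disc. The factor $A_-$ is analytic and zero-free on a neighbourhood of $\{1\le|z|\le\infty\}$. By (3.6), $A_-$ extends analytically to $|z|>\varrho$ and vanishes at the interior zeros of $A$.

Both $A_+$ and $1/A_+$ are causal filters with exponentially decreasing coefficients. Thus the processes with transfer functions $A$ and $A_-$ have the same σ-fields (1.3), up to a shift of time. We may therefore assume that $a_k=0$ for $k>0$.

By Lemma 3.1 the values $W(\zeta_1),W(\zeta_2),\dots$ at a sequence of distinct interior zeros are $\mathcal F_0$-measurable. These zeros have an accumulation point in the open unit disc. By the identity theorem, the Borel map

$$(x_i)_{i\ge1}\mapsto\Big(\sum_ix_i\zeta_k^i\Big)_{k\ge1}$$

is injective on the Borel set of sequences with $\limsup|x_i|^{1/i}\le1$. An injective Borel map between standard Borel spaces has a Borel inverse on its range (Kechris (1995, Corollary 15.2)). Hence $X_1,X_2,\dots$ are $\mathcal F_0$-measurable. Q.E.D.

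We can now say exactly when the Szegő–Kolmogorov theorem holds in its nonlinear form.

**THEOREM 3.3.** *Let $EZ=0$ and $0<EZ^2<\infty$. The following are equivalent.*

*(i) $h(Z)>-\infty$.*

*(ii) For every filter, the process is regular if $L(A)>-\infty$ and deterministic if $L(A)=-\infty$.*

*(iii) The process $X_i=\sum_{k\in\mathbb Z}2^{-k^2}Z_{i-k}$ is not deterministic.*

PROOF. If $L(A)=-\infty$, then $X_1$ lies in the closed linear span of the past, by Szegő's theorem. Together with Theorem 3.1, this shows that (i) implies (ii). For $0<q<1$, Jacobi's triple product identity states that

$$\sum_{k\in\mathbb Z}q^{k^2}z^k=\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}z)(1+q^{2n-1}z^{-1}).\tag{3.7}$$

This filter satisfies Assumption 1.2 and has the interior zeros $-q^{2n-1}$, $n\ge1$. Taking $q=\frac12$, we see that (ii) implies (iii), and that (iii) implies (i) by Theorem 3.2. Q.E.D.

A causal filter with a zero inside the unit circle is usually called non-invertible, because the errors cannot be recovered linearly from present and past observations. Nonlinear recovery is governed by the same threshold.

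**THEOREM 3.4.** *Let Assumption 1.2 hold, with $a_k=0$ for $k<0$ and $a_0\ne0$. Suppose that $A$ has a zero in the open unit disc. Then $Z_0$ is $\mathcal F_0$-measurable if and only if $h(Z)=-\infty$.*

PROOF. Suppose that $h(Z)=-\infty$. Write $A=PA_+$, where $P$ is a real polynomial of degree $q$ with all its zeros in $0<|z|<1$, and $A_+$ is zero-free on the closed disc. As before, $A_+$ does not affect the σ-fields, so we may assume that $A=P$.

Apply the proof of Lemma 3.1 to the process $(X_{i+q})$, whose transfer function is $z^{-q}P(z)$ and whose past at time $0$ is $\mathcal F_q$. The integrand $z^{j-1+q}W(z)/P(z)$ has no pole at $0$. Hence (3.5) holds without remainder when all zeros are included. Its coefficients are $\mathcal F_q$-measurable, and therefore so is $Z_{-j}$ for every $j\ge1$. Since $a_0\ne0$, the equations defining $X_0,\dots,X_q$ then determine $Z_0,\dots,Z_q$ successively. Thus $Z_q$ is $\mathcal F_q$-measurable, and stationarity gives the assertion.

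Now suppose that $h(Z)>-\infty$ and that $Z_0$ is $\mathcal F_0$-measurable. Then $\mathcal F_0=\sigma(Z_j:j\le0)$, so that

$$I(X_1;\mathcal F_0)=h_1-h(Z)-\log|a_0|.$$

Comparison with (3.1) and (3.3) gives $\log|a_0|\ge L(A)$. But Jensen's formula gives $L(A)>\log|a_0|$, since $A$ has a zero in the disc. This is a contradiction. Q.E.D.

## 4. DISCUSSION AND EXAMPLES

**VERY RAPIDLY DECREASING FILTERS.** When the weights of the future errors decrease fast enough, the preceding results give a complete classification.

**COROLLARY 4.1.** *Let Assumption 1.2 hold, and suppose that $a_{-k}=O(k^{-\tau k})$ as $k\to\infty$, for some $\tau>1$. The process is regular if $h(Z)>-\infty$ or if $a_{-k}=0$ for all large $k$. In every other case it is deterministic.*

PROOF. The two regular cases follow from Theorem 3.1 and the zero-one law. Next, $\sum_{k\ge1}a_{-k}u^k$ is entire of order at most $1/\tau<1$. By (3.6), so is $A_-(1/u)$. If the latter function has only finitely many zeros, it is a polynomial by Hadamard's theorem. In that case $A$ has at most a pole at $0$, so $a_{-k}=0$ for large $k$. Otherwise Theorem 3.2 applies. Q.E.D.

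**GENERIC FILTERS.** The dichotomy also describes the typical absolutely summable filter.

**COROLLARY 4.2.** *Let $E|Z|<\infty$. If $h(Z)>-\infty$, the filters giving a regular process contain a dense open subset of $\ell^1(\mathbb Z)$. If $h(Z)=-\infty$, those giving a deterministic process contain a dense $G_\delta$ subset.*

PROOF. The filters with no zero on the unit circle form an open set. The finitely supported ones among them are dense, as one sees by replacing a Laurent polynomial $A(z)$ by $A(tz)$ with $t$ near $1$. Theorem 3.1 gives the first assertion.

For the second, put

$$e(a)=\inf E|X_1-g(X_{-m},\dots,X_0)|,$$

the infimum being over all $m$ and all bounded Lipschitz functions $g$. This is an infimum of continuous functions on $\ell^1$. Its zero set is therefore a $G_\delta$, and it consists of the filters giving a deterministic process. To see that it is dense, multiply a finitely supported $A$ with no zero on the circle by $\prod_{k\ge1}(1-\varepsilon2^{-k}/z)$, where $0<\varepsilon<1$. The product satisfies the conditions of Theorem 3.2 and tends to $A$ in $\ell^1$ as $\varepsilon\to0$. Q.E.D.

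**ERROR TERMS WITH A DENSITY.** For $\beta>1$, let $Z$ have a density proportional to

$$|x|^{-1}\big(\log(1/|x|)\big)^{-\beta},\qquad 0<|x|<\tfrac12.$$

Its entropy is finite if and only if $\beta>2$. The process with filter (3.7) is thus regular for $\beta>2$ and deterministic for $1<\beta\le2$. By symmetry the same holds with time reversed. So, in contrast to the ARMA case, a bounded error with a density and a rapidly decreasing filter need not produce strong mixing. The same transition occurs for

$$A(z)=\prod_{k\ge1}\frac{1-2^{-k}z^{-1}}{1-2^{-k}z},$$

in the forward direction of time. Here $|A|=1$ on the unit circle, so the $X_i$ are uncorrelated.

**THE ASSUMPTIONS OF CHANDA AND RUYMGAART.** Let $Z$ have a compactly supported singular law whose characteristic function is $O(|t|^{-\gamma})$ for some $\gamma>0$. Such laws exist by Salem (1951). Take the filter (3.7). The characteristic function of $X_0$ decreases faster than any power, so $X_0$ has a bounded smooth density. Truncation at lag $m$ changes $X_0$ by $O(q^{m^2})$. Both assumptions of Chanda and Ruymgaart (1987) therefore hold. Yet by Theorem 3.2 the process is deterministic in *both* directions of time. Their results thus cover processes with no asymptotic independence of past and future σ-fields at all.

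Their other example has symmetric stable errors of index $\mu<1$, with $\sum|a_k|^\mu<\infty$. These errors have a bounded density, and Assumption 1.1 holds for $\delta<\mu$. By Theorem 3.1 the process is regular in both directions whenever $L(A)>-\infty$.

**LIMITS OF THE RESULTS.** Theorem 3.1 gives regularity only; we do not claim that finite entropy implies strong mixing. For errors of infinite variance we have not treated the case $L(A)=-\infty$. Finally, for errors of entropy $-\infty$ we do not classify all filters. If there are only finitely many interior zeros, both extremes occur. Causal filters always give regular processes. The time reversal of Rosenblatt's example has $A(z)=1/(2z-1)$, with no zero at all, and it is deterministic for Bernoulli errors.
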